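\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{preexample}{Example}[section]
\newenvironment{example}{\begin{preexample}\rm}{\end{preexample}}
\newenvironment{dem}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\hh}{\widehat{\mathfrak{h}}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\EC}{\mathcal{E}}
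\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Finite Product Solutions for Affine Control Systems on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a constant control, the solution through the identity of an affine control system on a Lie group is known to be a product of two one-parameter subgroups when the derivations are inner. We determine how far this kind of formula extends. On every connected Lie group, we characterize the derivations for which the solution is a finite product of one-parameter subgroups for all choices of the invariant vector field. On nilpotent groups, we prove lower and upper bounds of the same order for the largest number of factors that such a formula can require. It lies between $d-2$ and $2d-2$ in dimension $d\geq4$, and it has order $d^{1-1/c}$ when the nilpotency class $c\geq2$ is fixed.
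\end{abstract}

\section{Introduction}

Consider, on a connected Lie group $G$ with Lie algebra $\fg$, the affine system
\[
\Sigma\colon\frac{dg}{dt}=(\XC_0+Y_0)(g)+\sum_{j=1}^m u_j(\XC_j+Y_j)(g),
\]
where the $Y_j$ are right invariant and the $\XC_j$ are linear, that is, their flows consist of automorphisms. For a constant control the right side is $\XC+Y$, with $\XC$ linear and $Y$ right invariant. Hence the solution $\phi_t$ starting at the identity is determined by $Y$ and by the derivation $D$ of $\XC$. Such systems and their linear case were studied by Cardetti and Mittenhuber in \cite{CM}, by Jouan in \cite{Jouan}, and by Ayala, Da Silva and Ferreira in \cite{ADF}.

Oliveira, Santana and Stelmastchuk, in \cite{OSS1} for linear systems and in \cite{OSS2} for affine systems with commuting linear fields, write $\phi_t$ as a limit of products with more and more factors. When $D=\ad X$ is inner, the limit collapses to
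\[
\phi_t=\exp(t(X+Y))\exp(-tX)
\]
(see \cite[Theorem 3.1]{OSS2}). We ask for which other derivations there is a formula
\begin{equation}\label{finite}
\phi_t=\exp(tZ_1)\cdots\exp(tZ_N)\quad\mbox{for all }t\in\R,\qquad Z_1,\ldots,Z_N\in\fg,
\end{equation}
and how large $N$ has to be. The $Z_i$ may depend in any way on $D$ and $Y$, but not on $t$. This distinguishes \eqref{finite} from the products of Wei and Norman \cite{WN}, whose exponents solve nonlinear differential equations. It also differs from the infinite expansions surveyed in \cite{BLM}. We know of no earlier study of \eqref{finite} for outer derivations.

Our first result is a necessary and sufficient condition on $D$ for \eqref{finite} to exist for every $Y$ (see Theorem \ref{criterion}). It holds on all connected Lie groups and needs no commutation assumption. The derivation must take values in $[\fg,\fg]$ and satisfy a condition of linear algebra on $\fn/[\fn,\fn]$, where $\fn$ is the nilpotent radical. The second condition is automatic on nilpotent groups. Both are automatic on perfect groups with no compact simple quotient.

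Next we count factors on nilpotent groups. A solution that has a formula \eqref{finite} has one with at most $2d-2$ factors, where $d=\dim G\geq 2$. For each $d\geq4$ we give a system that needs at least $d-2$ of them (see Theorem \ref{linear}). For nilpotency class at most $c$, with $c\geq2$ fixed, the worst case is $d^{1-1/c}$ up to constants that depend only on $c$ (see Theorem \ref{class}). In particular, no bounded number of factors can replace the two of the inner case, even in class two. We prove no upper bound for groups that are not nilpotent.

Some of our tools are classical. The lift to a semidirect product comes from \cite{CM}. Proposition \ref{rees} is the real version of the description of polynomial sequences by Lazard \cite{Lazard} and Leibman \cite{Leibman}. The reduction to $\fn/[\fn,\fn]$ is in the spirit of Hall's nilpotency criterion \cite{Hall}. Proposition \ref{rank} uses Terracini's method of adding tangent spaces, and its dimension estimate resembles the breadth bound of Vaughan-Lee \cite{VL}.

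Section 2 studies the group of curves generated by one-parameter subgroups. Section 3 contains the criterion and some examples. The bounds are proved in Section 4.

\section{Products of One-Parameter Subgroups}

We identify $\fg$ with $T_eG$ and choose the sign of the bracket so that $\operatorname{Ad}(\exp Z)=e^{\ad Z}$. The lower central series is $C^1\fg=\fg$, $C^{k+1}\fg=[\fg,C^k\fg]$. If $\varphi_t$ is the flow of $\XC$, then $D$ is defined by $d(\varphi_t)_e=e^{tD}$. The group $\widehat G=G\rtimes_\varphi\R$ has Lie algebra $\widehat\fg=\fg\oplus\R D$, with $[D,Z]=DZ$. Differentiation in $\widehat G$ shows that
\begin{equation}\label{solution}
\phi_t=\exp(t(D+Y))\exp(-tD),\qquad \phi_t^{-1}\dot\phi_t=e^{tD}Y.
\end{equation}

The {\it length} $\ell(D,Y)$ is the least $N$ for which \eqref{finite} holds, and it is $\infty$ if there is none. We call $D$ {\it factorizable} if $\ell(D,Y)<\infty$ for all $Y\in\fg$. A curve starting at $e$ is determined by its logarithmic derivative, so the length depends only on $\fg$, $D$ and $Y$. From now on we therefore take $G$ simply connected.

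Let $\Gamma$ be the group of curves in $G$ generated, under pointwise multiplication, by the curves $\exp(tZ)$, $Z\in\fg$. Then $\ell(D,Y)<\infty$ means that $\phi\in\Gamma$. By \eqref{solution}, the solution for $(D+\ad X,Y)$ is the solution for $(D,X+Y)$ times the inverse of the solution for $(D,X)$. Thus adding an inner derivation does not affect factorizability.

We shall use a consequence of the orbit theorem: if a set generates the Lie algebra of a connected Lie group, then the corresponding one-parameter subgroups generate the group.

\begin{proposition}\label{rees}
If $\fg$ is nilpotent, then $\Gamma=\exp\RC$, where $\RC=\bigoplus_{k\geq1}t^kC^k\fg$.
\end{proposition}
\begin{dem}
With the pointwise bracket, $\RC$ is a finite dimensional nilpotent Lie algebra generated by $t\fg$. By the Baker--Campbell--Hausdorff formula, $\exp\RC$ is a connected Lie group under pointwise multiplication. Hence it is generated by the curves $\exp(tZ)$.
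\end{dem}

For general $\fg$, fix a Levi decomposition $\fg=\fs\oplus\fr$ with radical $\fr$, and put $\fn=[\fg,\fr]$. The ideal $\fn$ is nilpotent, is preserved by all derivations, and equals $[\fg,\fg]\cap\fr$. For this and the other standard facts on Lie algebras used below, see \cite{Bourbaki}.

Let $\EC$ be the algebra of finite sums $\sum_\lambda p_\lambda(t)e^{\lambda t}$, with $\lambda\in\C$ and $p_\lambda\in\C[t]$. Then $\NC=\fn_\C\otimes\EC$ is a nilpotent complex Lie algebra of curves. Its elements with values in $\fn$ are called {\it real}. Each $Z\in\widehat\fg$ gives an automorphism $T_Zf=e^{t\ad Z}f$ of $\NC$.

A complex subspace $\UC\subset\NC$ is {\it stable} if it is preserved by all substitutions $t\mapsto at+b$ with $a,b\in\R$. The translates of a curve in $\NC$ span a finite dimensional space, so a stable $\UC$ is preserved by $d/dt$. Consequently it contains each term $p_\lambda(t)e^{\lambda t}$ of each of its elements and, by scaling $t$, each monomial of $p_0$. Since $d/dt$ is invertible on the terms with $\lambda\neq0$, we get
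\begin{equation}\label{integral}
f\in\UC\quad\Longrightarrow\quad\int_0^tf\in\UC+t\,\UC.
\end{equation}

Let $\widetilde\Gamma$ be the group generated by $\Gamma$ and the constant curves. The constants normalize $\Gamma$, so $\Gamma=\{\gamma\in\widetilde\Gamma:\gamma(0)=e\}$. Define $\LC$ as the complex span of
\[
\LC_\R=\{f\in\NC\mbox{ real}:\exp(sf)\in\widetilde\Gamma\mbox{ for all }s\in\R\}.
\]

\begin{proposition}\label{L}
\begin{enumerate}
\item[(a)] $\LC$ is a stable Lie subalgebra that contains $\fn+t\fn$. It is preserved by the derivations of $\fg$ and by $T_Z$ for $Z\in\fg$. If $f\in\LC$ is real and $f(0)=0$, then $\exp f\in\Gamma$.
\item[(b)] Let $\gamma$ be a curve in $G$ with $\gamma(0)=e$, and put $k=\gamma^{-1}\dot\gamma$. If $k$ and $tk$ belong to $\LC$, then $\gamma\in\Gamma$.
\end{enumerate}
\end{proposition}
\begin{dem}
(a) Two elements of $\LC_\R$ generate a finite dimensional nilpotent Lie algebra, and their one-parameter subgroups generate the corresponding group. Hence $\LC_\R$ is a real Lie algebra, and it is the set of real elements of $\LC$. It clearly contains $\fn$ and $t\fn$. The group $\widetilde\Gamma$ is preserved by $t\mapsto at+b$, by conjugation with $\exp(tZ)$ and by automorphisms of $G$. This gives the invariance properties. For derivations we differentiate the orbit of $f$ under a one-parameter group of automorphisms, which lies in a finite dimensional space.

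(b) The set $\KC=\{f\in\LC:tf\in\LC\}$ is a stable ideal of $\LC$. By \eqref{integral}, the primitives of its elements that vanish at $0$ lie in $\LC$. Put $b(z)=z/(1-e^{-z})$ and define
\[
\Omega_0=0,\qquad\Omega_{j+1}=\int_0^tb(\ad\Omega_j)k.
\]
By induction, $\Omega_j$ is a real element of $\LC$ and $\Omega_{j+1}-\Omega_j$ takes values in $C^{j+1}\fn$. So the sequence is eventually equal to some $\Omega$ with $\dot\Omega=b(\ad\Omega)k$. This equation says that $\exp\Omega$ has logarithmic derivative $k$. Therefore $\gamma=\exp\Omega\in\Gamma$.
\end{dem}

A complex $\fs$-module $P$ that is a sum of finite dimensional submodules splits as $P=P_{\rm t}\oplus P_{\rm c}\oplus P_{\rm n}$. The {\it trivial part} $P_{\rm t}$ consists of the vectors annihilated by $\fs$. The {\it compact part} $P_{\rm c}$ is the sum of the nontrivial irreducible submodules annihilated by all noncompact simple factors. The {\it noncompact part} $P_{\rm n}$ is the sum of the remaining irreducible submodules.

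\begin{proposition}\label{multiply}
Let $\UC\subset\NC$ be a complex subspace preserved by $\ad S$ and $T_S$ for all $S\in\fs$. Then $\UC_{\rm c}$ is preserved by multiplication by $e^{iat}$ for $a\in\R$, and $\UC_{\rm n}$ is preserved by multiplication by $\EC$.
\end{proposition}
\begin{dem}
The isotypic component of $\UC$ for an irreducible representation $(\sigma,V_\sigma)$ has the form $V_\sigma\otimes\UC'$. Applying $T_S$, we see that $\UC'$ is preserved by multiplication by every matrix coefficient of $e^{t\sigma(S)}$.

If $\sigma$ is nontrivial on a simple factor, then it is faithful on that factor. A nonzero element of a maximal compact subalgebra of the factor then has a nonzero imaginary eigenvalue, so all the functions $e^{iat}$ are matrix coefficients. If the factor is noncompact, it contains a copy of $\mathfrak{sl}(2,\R)$. The diagonal and nilpotent elements of this copy give the coefficients $e^{at}$ and $t$. These three kinds of functions generate $\EC$.
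\end{dem}

\section{Outer Derivation Case}

In this section we find all factorizable derivations. By Whitehead's lemma, $D$ agrees on $\fs$ with an inner derivation. So we may assume that $D\fs=0$. Put
\[
M=(\fn/[\fn,\fn])_\C,
\]
and let $\fa$ be the real space of operators induced on $M$ by $\ad\fr$. If $D\fg\subset[\fg,\fg]$, then $D\fg=D\fr\subset\fn$. In that case the operators in $\fa+\R D$ commute with each other and with $\fs$, because $\fn$ acts trivially on $M$.

Let $\fb$ be a real space of commuting operators on a finite dimensional complex space, all commuting with $D$. For a joint generalized eigenspace $P$ of $\fb$ and $D$, let $\fb_P$ be the set of elements of $\fb$ that are nilpotent on $P$. Write $\fb_PP$ for the sum of their images, which is a proper subspace of $P$. We say that $D$ is {\it subordinate} to $\fb$ if, for every such $P$,
\begin{equation}\label{subordinate}
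(D-B)P\subset\fb_PP\quad\mbox{for some }B\in\fb.
\end{equation}
The operator $B$ may depend on $P$.

We first choose a convenient complement to $\fn$.

\begin{proposition}\label{cartan}
Suppose that $D\fs=0$ and $D\fg\subset[\fg,\fg]$. After adding to $D$ an element of $\ad\fn$, there is a nilpotent subalgebra $\hh=\fh\oplus\R D$ that commutes with $\fs$, with $\fh\subset\fr$, such that $\fh_0=\fh\cap\fn$ has the following properties:
\begin{enumerate}
\item[(a)] $\fr=\fh+\fn$ and $[\hh,\hh]\subset\fh_0$;
\item[(b)] $(\fh_0)_\C$ is the generalized zero weight space of $\hh$ in $(\fn_\C)_{\rm t}$;
\item[(c)] $\fh_0=[\fh,\fh]+(\fh_0\cap[\fn,\fn])$ and $D\fh_0\subset[\fh,\fh_0]+[\fn,\fn]$.
\end{enumerate}
\end{proposition}
\begin{dem}
Put $\widehat\fr=\fr\oplus\R D$, so that $[\widehat\fg,\widehat\fr]=\fn$. Let $\mathfrak z$ be the centralizer of $\fs$ in $\widehat\fr$, and let $\hh$ be a Cartan subalgebra of $\mathfrak z$. Then $\widehat\fr=\mathfrak z+[\fs,\widehat\fr]$ and $\mathfrak z=\hh+[\mathfrak z,\mathfrak z]$, so $\widehat\fr=\hh+\fn$. Replace $D$ by an element of $\hh\cap(D+\fn)$ and put $\fh=\hh\cap\fg$. This gives (a). Property (b) holds because $\hh$ is its own generalized zero weight space in $\mathfrak z$.

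From $\fg=\fs+\fh+\fn$ we obtain
\[
\fn=[\fs,\fn]+[\fh,\fh]+[\fh,\fn]+[\fn,\fn].
\]
Project this onto the weight space in (b). The first summand goes to zero, the next two go into $[\fh,\fh]$, and the submodule $[\fn,\fn]$ goes into itself. This proves the first part of (c). The second part follows from $D[H,H']=[H,DH']-[H',DH]$ and $D\fh\subset\fh_0$.
\end{dem}

This change of $D$ does not alter its action on $M$. We call {\it blocks} the generalized weight spaces of $\hh$ in the three parts of $\fn_\C$, and we call $(\fh_0)_\C$ the {\it zero block}. The projections onto the blocks are polynomials in the operators of $\ad(\fs+\hh)$. The nonzero images of the blocks in $M$ are the joint generalized eigenspaces of $\fa+\R D$ in $M_{\rm t}$, $M_{\rm c}$ and $M_{\rm n}$. By (c), the image of the zero block always satisfies \eqref{subordinate} with $\fb=\fa$ and $B=0$.

\begin{theorem}\label{criterion}
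Let $\fg$ be any finite dimensional real Lie algebra, and let $D$ be a derivation, normalized so that $D\fs=0$. Then $D$ is factorizable if and only if
\begin{enumerate}
\item[(i)] $D\fg\subset[\fg,\fg]$, and
\item[(ii)] $D$ is subordinate to $\fa$ on $M_{\rm t}$ and to $\fa+\R i$ on $M_{\rm c}$, where $i$ is multiplication by $\sqrt{-1}$.
\end{enumerate}
There is no condition on $M_{\rm n}$.
\end{theorem}
\begin{dem}
{\it Necessity.} Suppose that $D$ is factorizable. Modulo $[\fg,\fg]$, the logarithmic derivative of a curve in $\Gamma$ is constant. So \eqref{solution} gives (i), and we may use Proposition \ref{cartan}.

Let $P\neq0$ be the image in $M$ of a block in the trivial or compact part, other than the zero block. Put $\fb=\fa$ or $\fb=\fa+\R i$, respectively, and $\bar P=P/\fb_PP$. Each $B\in\fb+\R D$ has a single eigenvalue $\beta(B)$ on $\bar P$. Each $B\in\fb$ is either zero or invertible on $\bar P$.

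The natural map $\pi\colon\fn\to\bar P$ commutes with $\fs+\hh$ and vanishes on $[\fn,\fn]$ and on $\fh_0=(\fs+\hh)\cap\fn$. Therefore
\[
Z+W\longmapsto(p\mapsto Zp+\pi W),\qquad Z\in\fs+\hh,\quad W\in\fn,
\]
is a well defined representation of $\widehat\fg$ by affine maps of $\bar P$. It integrates to $\widehat G$. The linear part of $\exp(t(Z+W))$ is $e^{tZ}$, and its translation part is $\int_0^te^{sZ}\pi W\,ds$.

Let $\UC$ be the complex span of the curves $e^{tB}p$ and $te^{tB}p$, with $B\in\fb$ and $p\in\bar P$. It contains $\int_0^te^{sB}p\,ds$, since $B$ is zero or invertible. An element of $\fs$ commutes with $\fb$. It acts on $\bar P$ as zero in the trivial case, and diagonalizably with imaginary spectrum in the compact case. Decomposing $p$ into its eigenvectors, we see that for $Z\in\fs+\fh$ the space $\UC$ is preserved by $e^{tZ}$ and contains $\int_0^te^{sZ}p\,ds$. Hence the translation part of every curve in $\Gamma$ lies in $\UC$.

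For $Z\in D+\fh+\fs$ and $W\in\fn$, the curve $\exp(t(Z+W))\exp(-tZ)$ belongs to $\Gamma$. As $\pi(\fn)$ spans $\bar P$, it follows that $\int_0^te^{sZ}p\,ds\in\UC$ for all $p$. We claim that
\begin{equation}\label{shift}
\int_0^te^{s(D+B)}p\,ds\in\UC\qquad\mbox{for all }B\in\fb,\ p\in\bar P.
\end{equation}
In the trivial case this has just been shown. In the compact case write $B=H+ia$ with $H\in\fh$. The vectors $p$ satisfying \eqref{shift} for this $B$ form an $\fs$-submodule. Every irreducible submodule of $\bar P$ contains a vector $p\neq0$ with $Sp=iap$ for some $S\in\fs$. Taking $Z=D+H+S$ shows that this vector satisfies \eqref{shift}. The claim follows.

All exponents that occur in $\UC$ lie in $\beta(\fb)$. So \eqref{shift} with $B=0$ gives $\beta(D)=\beta(B_0)$ for some $B_0\in\fb$. Then $E=D-B_0$ is nilpotent on $\bar P$, and by \eqref{shift} the polynomial $tp+t^2Ep/2+\cdots$ belongs to $\UC$. But a polynomial in $\UC$ has degree at most one, because $\beta(B)=0$ implies $B=0$ on $\bar P$. Thus $E=0$ on $\bar P$, which is \eqref{subordinate}.

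\medskip
{\it Sufficiency.} Assume (i) and (ii), and apply Proposition \ref{cartan}. We proceed in four steps.

{\it Step 1: an auxiliary algebra.} Put $V=\fn_\C+t\fn_\C+t^2(\fh_0)_\C$. We have $t^2[\fn,\fn]=[t\fn,t\fn]\subset\LC$. Proposition \ref{rees}, applied to $\fh$, gives $t^2[\fh,\fh]\subset\LC$. By Proposition \ref{cartan}(c), $V\subset\LC$.

Let $\hL$ be the complex Lie algebra generated by the curves
\begin{equation}\label{generators}
T_{Z_1}\cdots T_{Z_k}v,\qquad k\geq0,\quad Z_j\in\fs\cup\hh,\quad v\in V.
\end{equation}
The constant automorphisms $e^{\ad Z}$, $Z\in\fs\cup\hh$, preserve $V$, $\fs$ and $\hh$. It follows that $\hL$ is stable and is preserved by $\ad(\fs+\hh)$. Moreover,
\[
\RC':=\bigoplus_{k\geq2}t^kC^k\hh\subset\hL.
\]
Indeed, $t^2C^2\hh\subset V$, and for $H,w\in\hh$ the curve $t^{k+1}[H,w]$ is a monomial of the polynomial $T_H(t^kw)$. The Baker--Campbell--Hausdorff formula in $\hh$ gives, for $H,H'\in\hh$,
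\begin{equation}\label{bch}
\exp(t(H+H'))=\exp(f)\exp(tH)\exp(tH')\quad\mbox{with }f\in\RC'.
\end{equation}
Our goal is to prove that $\hL\subset\LC$.

{\it Step 2: passage to the abelianization.} Put $\CC=[\hL,\hL]$ and $Q=\hL/\CC$. Note that
\begin{equation}\label{inC}
t^j[\fn,\fn]\subset\CC\qquad(j=0,1,2).
\end{equation}
Let $\bar V$ and $Q_1$ be the images of $V$ and $\LC\cap\hL$ in $Q$. A subalgebra of a nilpotent Lie algebra that maps onto the abelianization is the whole algebra. So it is enough to prove that $Q_1=Q$.

For $f\in\hL$, the operator $e^{\ad f}$ induces the identity on $Q$. By \eqref{bch}, we then have $T_{H+H'}=T_HT_{H'}$ on $Q$ for $H,H'\in\hh$. These operators also commute with $T_S$ for $S\in\fs$. The space $Q$ is spanned by the images of the curves \eqref{generators}, and $Q_1$ is preserved by $T_Z$ for $Z\in\fs\cup\fh$. Hence it suffices to show that
\begin{equation}\label{goal}
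T_{sD}\bar V\subset Q_1\qquad\mbox{for all }s\in\R.
\end{equation}

{\it Step 3: proof of \eqref{goal}.} The spaces $V$, $\hL$, $\CC$ and $\LC\cap\hL$ are preserved by $\ad(\fs+\hh)$, so they split along the blocks. Fix a block $\fm$. In this step every space is replaced by its part with values in $\fm$.

If $\fm$ lies in the noncompact part, Proposition \ref{multiply} gives $\fm\otimes\EC\subset\LC$, and \eqref{goal} follows. If $\fm\subset[\fn,\fn]_\C$, then $\bar V=0$ by \eqref{inC}.

In the remaining cases let $\fb$ be the space of operators $\ad H+ia$ on $\fm$, where $H\in\fh$, $a\in\R$, and $a=0$ if $\fm$ lies in the trivial part. Let $\fb_0$ consist of its nilpotent elements. By (ii), there is $B\in\fb$ such that $E=D-B$ is nilpotent on $\fm$ and
\begin{equation}\label{lifted}
E\fm\subset\fb_0\fm+[\fn,\fn]_\C.
\end{equation}
For the zero block we take $B=0$.

For $A\in\fb+\R D$, let $T_A$ be multiplication by $e^{tA}$. By Proposition \ref{multiply} and Step 2, $T_A$ acts on $Q$ and $T_{A+A'}=T_AT_{A'}$ there. If $A\in\fb$, then $T_A$ preserves $Q_1$. When $A$ is nilpotent, multiplication by $tA$ is $\log T_A$, which is a polynomial in $T_A$. It therefore induces an operator $\tau_A$ on $Q$. These operators commute, and $\tau_A$ preserves $Q_1$ if $A\in\fb_0$. We claim that
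\begin{equation}\label{key}
\tau_E\bar V\subset\sum_{A\in\fb_0}\tau_A\bar V.
\end{equation}
For the classes of $w$ and $tw$ with $w\in\fm$, this follows from \eqref{lifted} and \eqref{inC}. There remain the classes of $t^2w$ with $w\in\fh_0$, in the zero block, where $E=D$. By Proposition \ref{cartan}(c) and \eqref{inC}, we may take $w=[H,H']$ with $H,H'\in\fh$. Then
\[
tD(t^2w)=t\ad H\,(t^2DH')-t\ad H'\,(t^2DH),
\]
and $DH,DH'\in\fh_0$. This proves \eqref{key}.

Since the operators commute, \eqref{key} gives $\tau_E^k\bar V\subset\sum\tau_{A_1}\cdots\tau_{A_k}\bar V\subset Q_1$, where the $A_j$ range over $\fb_0$. As $T_{sD}=T_{sB}\exp(s\tau_E)$ on $Q$, we obtain \eqref{goal}. Therefore $\hL\subset\LC$.

{\it Step 4: conclusion.} Write $Y=S+H+W$ with $S\in\fs$, $H\in\fh$ and $W\in\fn$, and put $Z=S+H+D$. The curve $\gamma=\exp(t(Z+W))\exp(-tZ)$ has logarithmic derivative $k=T_ST_{H+D}W$. Both $k$ and $tk$ are of the form \eqref{generators}, so $\gamma\in\Gamma$ by Proposition \ref{L}(b). By \eqref{solution} and \eqref{bch},
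\[
\phi_t=\gamma(t)\exp(tS)\exp(f(t))\exp(tH)\quad\mbox{with }f\in\RC'.
\]
Finally, $\exp f\in\Gamma$ by Proposition \ref{L}(a). Hence $\phi\in\Gamma$.
\end{dem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] A derivation of a nilpotent Lie algebra $\fg$ is factorizable if and only if $D\fg\subset[\fg,\fg]$.
\item[(b)] If $\fg=[\fg,\fg]$ has no compact simple quotient, then every derivation of $\fg$ is factorizable.
\end{enumerate}
\end{corollary}
\begin{dem}
In case (a), condition (i) gives $DC^k\fg\subset C^{k+1}\fg$. So $\widehat\fg$ is nilpotent and the zero block is the only block. In case (b), we have $\fr=\fn=[\fs,\fn]+[\fn,\fn]$, so $M_{\rm t}=0$. Also $M_{\rm c}=0$, because $\fs$ has no compact factor.
\end{dem}

The following examples show the different parts of the criterion at work.

\begin{example}[Homotheties]
Let $\fg=\R^n\rtimes\R X$, where $X$ acts as the identity. Any $n\times n$ matrix defines a derivation with $DX=0$, and only the scalar matrices give inner ones. Here $M=M_{\rm t}=\C^n$ and $\fa$ consists of the real scalars. So $D$ is factorizable exactly when the matrix is diagonalizable over $\R$. In particular, factorizable derivations need not form a vector space.
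\end{example}

\begin{example}[Euclidean and Poincar\'e groups]
Let $\fg=\R^3\rtimes\fs$, and let $D$ be the identity on $\R^3$ and zero on $\fs$. This outer derivation is factorizable for $\fs=\mathfrak{so}(2,1)$, by Corollary \ref{cor}(b). It is not factorizable for $\fs=\mathfrak{so}(3)$, since then $M=M_{\rm c}$, $\fa=0$, and $1\notin\R i$.
\end{example}

\begin{example}[Two factors]
Every product of two one-parameter subgroups can be written as $\exp(t(X+Y))\exp(-tX)$, and its logarithmic derivative is $e^{t\ad X}Y$. Hence $\ell(D,Y)\leq2$ if and only if some $X$ satisfies $D^kY=(\ad X)^kY$ for all $k\geq1$. If $\fg$ is nilpotent of class two, this holds for all $Y$ exactly when $DY\in[\fg,Y]$ for all $Y$. These are the almost inner derivations of Gordon and Wilson \cite{GW}, who showed that they can be outer.
\end{example}

\section{Number of Factors on Nilpotent Groups}

Let $L(d)$ be the supremum of the finite lengths $\ell(D,Y)$ over all nilpotent Lie algebras of dimension at most $d$. Let $L_c(d)$ be the same supremum over those that also satisfy $C^{c+1}\fg=0$. In this section we find the order of both quantities. The lower bounds are attained by factorizable derivations.

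The group $\Gamma=\exp\RC$ can have dimension of order $d^2$, so adding one dimension with each factor would give only a quadratic bound. We will apply the next proposition to several layers of $\RC$ at once. Put $\psi(z)=(e^z-1)/z$.

\begin{proposition}\label{krylov}
Let $\mathfrak v$ be a real space of nilpotent operators on a finite dimensional real space $P$. Let $P_0\subset P$ be a subspace contained in no proper $\mathfrak v$-invariant subspace. If $N>\dim P-\dim P_0$, then
\[
U_N:=\sum_{j=1}^Ne^{A_1}\cdots e^{A_{j-1}}\psi(A_j)P_0=P
\]
for all $(A_1,\ldots,A_N)$ in a nonempty Zariski open subset of $\mathfrak v^N$.
\end{proposition}
\begin{dem}
Let $r_N$ be the largest value of $\dim U_N$. It is attained on a nonempty Zariski open set, and $r_1=\dim P_0$. The translates of $P_0$ by products of operators $e^A$ span an invariant subspace, hence all of $P$. Any finite set of such products occurs among the initial products of one sequence $(A_j)$, each followed by a term $A_j=0$. Thus $r_N=\dim P$ for large $N$.

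Suppose that $r_{N+1}=r_N$. Then, on a nonempty Zariski open subset of $\mathfrak v^{N+1}$, the last summand of $U_{N+1}$ lies in the sum of the preceding $N$. In a generic longer sequence, every window of $N+1$ consecutive terms belongs to this subset. So every later summand lies in the sum of the $N$ before it, and $r_n=r_N$ for all $n\geq N$. Consequently $r_N$ increases strictly until it equals $\dim P$.
\end{dem}

\begin{theorem}\label{linear}
If $\fg$ is nilpotent, every finite length is at most $2\dim[\fg,\fg]+2$. For $d\geq4$,
\[
d-2\leq L(d)\leq2d-2.
\]
\end{theorem}
\begin{dem}
{\it Upper bound.} Put $N=\dim[\fg,\fg]+1$ and define $\mu\colon\fg^N\to\Gamma$ by $\mu(Z_1,\ldots,Z_N)=\exp(tZ_1)\cdots\exp(tZ_N)$. After right translation to the identity, its differential is
\[
(W_j)\longmapsto\sum_{j=1}^Ne^{A_1}\cdots e^{A_{j-1}}\psi(A_j)(tW_j)\in\RC,\qquad A_j=\ad(tZ_j).
\]
Filter $\RC$ by the ideals $\RC_q=\bigoplus_{k\geq1}t^kC^{k+q}\fg$, $q\geq0$. The quotient $P=\RC_q/\RC_{q+1}$ is generated, under $\ad(t\fg)$, by the image $P_0$ of $tC^{q+1}\fg$. Moreover,
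\[
\dim P-\dim P_0=\sum_{k\geq2}\dim\left(C^{k+q}\fg/C^{k+q+1}\fg\right)=\dim C^{q+2}\fg<N.
\]
By Proposition \ref{krylov}, for generic $(Z_j)$ the differential maps the tuples with all $W_j\in C^{q+1}\fg$ onto $\RC_q/\RC_{q+1}$. A generic point does this for all $q$ simultaneously, so the differential is onto there.

The image of $\mu$ thus contains a nonempty open set $O$. Then $OO^{-1}$ is a neighborhood of the identity of $\Gamma$ that consists of products of $2N$ one-parameter subgroups. For any $\gamma\in\Gamma$, the curve $\gamma(at)$ lies in this neighborhood for small $a>0$. Rescaling time writes $\gamma$ itself with $2N$ factors. Since $\dim[\fg,\fg]\leq d-2$, we get $L(d)\leq2d-2$.

{\it Lower bound.} Let $R=\R[x]/(x^{d-1})$, regarded as an abelian Lie algebra, and let $\fg=R\rtimes\R X$ with $[X,r]=xr$. Define
\[
Dr=x^2r,\qquad DX=0,\qquad Y=1\in R.
\]
By Corollary \ref{cor}(a), $D$ is factorizable. The group is $R\times\R$ with product $(r,a)(r',a')=(r+e^{ax}r',a+a')$, and $\phi_t=(\int_0^te^{sx^2}ds,0)$.

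Suppose that \eqref{finite} holds with $Z_j=r_j+a_jX$. Put $b_j=a_1+\cdots+a_j$, so that $b_0=b_N=0$. For a polynomial $f$, write
\[
\Delta_jf=\int_0^1f'(b_{j-1}+\theta a_j)\,d\theta
\]
for its divided difference at $b_{j-1}$ and $b_j$. The first coordinate of \eqref{finite} reads
\[
\sum_{k\geq0}\frac{t^{k+1}x^{2k}}{(k+1)!}=\sum_{k\geq0}\frac{t^{k+1}x^k}{(k+1)!}\sum_{j=1}^Nr_j\,\Delta_j(s^{k+1}).
\]
Let $\rho_j$ be the coefficient of $x$ in $r_j$. Comparing the coefficients of $t^{k+1}x^{k+1}$ for $k+1\leq d-2$, we obtain
\begin{equation}\label{quadrature}
\sum_{j=1}^N\rho_j\Delta_jf=\frac{f''(0)}2\qquad\mbox{whenever }\deg f\leq d-2.
\end{equation}
Now take
\[
f(s)=s^2\prod_{0<j<N,\ b_j\neq0}(s-b_j).
\]
Every $b_j$ is a root of $f$, and it is a multiple root if $b_{j-1}=b_j$. So $\Delta_jf=0$ for all $j$, while $f''(0)\neq0$. By \eqref{quadrature}, $d-1\leq\deg f\leq N+1$.
\end{dem}

The class of the algebra just used grows with its dimension. For fixed class, the bound improves because commutators can be added efficiently.

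\begin{proposition}\label{rank}
Let $F\colon\fg^k\to W$ be a $k$-linear map, $k\geq2$, whose values span a real space $W$ of dimension $w$. Then each element of $W$ is a sum of at most $4kw^{1-1/k}$ values of $F$.
\end{proposition}
\begin{dem}
Assume that $w\geq1$, and let $m\geq1$ be the largest rank of $dF$. Near a point of rank $m$, the constant rank theorem writes $F=\iota\circ\pi$ with smooth maps $\pi$ into $\R^m$ and $\iota$ into $W$. The derivatives of $F$ of order at most $k$ at this point lie in the span of those of $\iota$. They span $W$, because $F$ is a polynomial map of degree $k$. Thus
\[
w\leq\binom{m+k}{k}\leq(2m)^k.
\]
So the image of some differential $dF$ has dimension at least $w^{1/k}/2$.

Divide $W$ by this image and repeat the argument in the quotient. The successive dimensions satisfy $w_{j+1}\leq w_j-w_j^{1/k}/2$. With $\theta=1-1/k$, concavity gives
\[
w_{j+1}^\theta\leq w_j^\theta-\theta/2\leq w_j^\theta-1/4.
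\]
Hence $W$ is the sum of the images of at most $4w^\theta$ differentials of $F$. Each vector in such an image is a sum of $k$ values of $F$.
\end{dem}

\begin{theorem}\label{class}
For $c\geq2$ and $d\geq1$,
\[
\frac{1}{c\,2^{c+1}}\,d^{1-1/c}\leq L_c(d)\leq12\,c\,2^c\,d^{1-1/c}.
\]
\end{theorem}
\begin{dem}
{\it Upper bound.} Let $\gamma\in\Gamma$ satisfy $\log\gamma=t^kw+O(t^{k+1})$. Then $w\in C^k\fg$ by Proposition \ref{rees}. If $k=1$, multiplying by $\exp(-tw)$ removes the leading term. If $k\geq2$, Proposition \ref{rank} writes $w$ as a sum of at most $4kd^{1-1/k}$ brackets $[X_1,[\ldots,X_k]]$. The corresponding iterated group commutator of the curves $\exp(tX_j)$ has $3\cdot2^{k-1}-2$ factors, and its logarithm is $t^k[X_1,[\ldots,X_k]]+O(t^{k+1})$. Dividing $\gamma$ by these commutators removes the term $t^kw$.

After doing this for $k=1,\ldots,c$ we reach the identity. The number of factors used is at most
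\[
\sum_{k=1}^c12\,k\,2^{k-1}d^{1-1/c}\leq12\,c\,2^c\,d^{1-1/c}.
\]

{\it Lower bound.} For $d<2c$ the asserted bound is less than one, so assume that $d\geq2c$. Put $r=\lfloor(d/2c)^{1/c}\rfloor$, $V=\R^r$ and $W=V^{\otimes c}$. Fix a nonzero linear form $\lambda$ on $V$. For $z\in V$, define an operator on $W$ by
\[
\sigma_z(v_1\otimes\cdots\otimes v_c)=\lambda(v_c)\,z\otimes v_1\otimes\cdots\otimes v_{c-1}.
\]
The images of the $\sigma_z$ span $W$. On the other hand,
\begin{equation}\label{rankone}
\sigma_{z_1}\cdots\sigma_{z_{c-1}}w=z_1\otimes\cdots\otimes z_{c-1}\otimes v(w),
\end{equation}
where $v\colon W\to V$ is the linear map given by $v(v_1\otimes\cdots\otimes v_c)=\lambda(v_2)\cdots\lambda(v_c)v_1$.

Let $\ff$ be the free nilpotent Lie algebra of class $c-1$ on $V$. It acts on $P=W\otimes\R[x]/(x^c)$ through $z\mapsto x\sigma_z$. Put $\fg=P\rtimes\ff$, with $P$ abelian. Then $C^{c+1}\fg=0$ and $\dim\fg\leq2cr^c\leq d$. Let $D$ be multiplication by $x$ on $P$ and zero on $\ff$. It is a derivation, and $D\fg=xP\subset[\fg,\fg]$. So $D$ is factorizable.

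For $Y\in W$ we have $\log\phi_t=\int_0^te^{sx}Y\,ds$, in which the coefficient of $t^c$ is $x^{c-1}Y/c!$. If \eqref{finite} holds, this coefficient is also a universal Lie polynomial in $Z_1,\ldots,Z_N$, homogeneous of degree $c$. It depends only on the classes of the $Z_j$ modulo $[\fg,\fg]$, so in evaluating it we may replace $Z_j$ by some $z_j+w_j$ with $z_j\in V$ and $w_j\in W$.

Since $P$ is an abelian ideal and $C^c\ff=0$, only the brackets containing exactly one $w_j$ survive. They are linear combinations of the elements $x^{c-1}\sigma_{z_{j_1}}\cdots\sigma_{z_{j_{c-1}}}w_j$. By \eqref{rankone}, $Y$ is therefore a fixed polynomial function of the $2N$ vectors $z_j,v(w_j)\in\R^r$.

If $2Nr<r^c$, the image of this function has measure zero in $W$. Hence, for almost every $Y\in W$,
\[
\ell(D,Y)\geq\frac{r^{c-1}}2\geq2^{-c}\left(\frac d{2c}\right)^{1-1/c}\geq\frac{d^{1-1/c}}{c\,2^{c+1}}.
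\]
\end{dem}

\begin{example}[Linear control systems]
The lower bounds already occur for systems with a single linear vector field. On the filiform group of Theorem \ref{linear}, the system $dg/dt=\XC(g)+uY(g)$ has a finite formula for every constant control. Since $\phi_t(e,u)$ has first coordinate $u\int_0^te^{sx^2}ds$, the same proof shows that it needs at least $d-2$ factors whenever $u\neq0$. On the group of Theorem \ref{class}, take a basis of $W$ as the controlled vector fields. Then every constant control gives a finite formula, and almost every one needs at least $r^{c-1}/2$ factors.
\end{example}

\end{document}
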